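# Critic Outputs versus Inner Transitions for Law-Invariant Convex Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately a critic with $k$ outputs can evaluate a one-step risk when each update uses $M$ inner transitions. Costs are bounded, and we take the worst case over law-invariant convex risk measures with dual densities at most $1/\alpha$, for a fixed $\alpha\le 1/2$. The critic may use any bounded update rule with continuous mean, and it is judged by its least accurate stationary point, at a tolerance of at most $(k+M)^{-4}$. For $M\le k$, the optimal error has order $k^{-2}$, so nested simulation gains at most a constant factor. For $M>k$, it is $k^{-3/2}M^{-1/2}$ at tolerance $(k+M)^{-4}$ and $1/(kM)$ at tolerance zero. One formula covers all tolerances in between. The lower bound realizes arbitrary Lipschitz functions by coherent risk measures and applies a waist inequality to the critic's stationarity equations.

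**Keywords:** Reinforcement Learning · Dynamic Risk Measures · Nested Simulation · Elicitability · Lower Bounds · Waist Inequality

## 1 Introduction

In risk-neutral reinforcement learning (RL), a critic learns a conditional expectation, so one output per state and one transition per update suffice. With a dynamic risk measure, it must learn a nonlinear functional of a conditional law. In general, a single transition no longer gives an unbiased target.

The literature offers two remedies. Coache and Jaimungal (2021) handle dynamic convex risk measures by *nested simulation*: they draw $M$ inner transitions at every visited state and regress a scalar critic on the empirical risk. They single out the cost of this step as something to improve. Coache et al. (2023) avoid it by giving the critic $k$ *outputs*, which is exact for spectral risk measures with finitely supported spectrum. This leaves the question of how far either remedy, or a combination, can go for general convex risk measures.

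We answer it for bounded costs and for the law-invariant convex risk measures whose envelope lies within that of the conditional value-at-risk (CVaR) at a fixed level $\alpha\le1/2$. This class contains all three risk measures in the experiments of Coache and Jaimungal (2021). We allow any update rule bounded by one whose mean is continuous in the outputs, and we require accuracy at every point that is stationary to within $2^{-b}$. For $b\ge4\log_2(k+M)$, the optimal worst-case one-step error is, up to logarithmic factors,

$$
\varepsilon=\varepsilon(k,M,b):=\frac{1}{k\,(k+\sqrt{mM})},\qquad m:=\min\{M,\;k+b\}. \tag{1}
$$

| Regime | Tolerance | Optimal error |
|---|---|---|
| $M\le k$ | at most $(k+M)^{-4}$ | $k^{-2}$, up to constants |
| $M>k$ | of order $(k+M)^{-4}$ | $k^{-3/2}M^{-1/2}$, up to logarithms |
| $M>k$ | zero | $k^{-1}M^{-1}$, up to logarithms |

Within this model, we make four contributions: (i) we prove the lower bound for all $k$, $M$ and $b$, and show that one coherent risk measure is hard for the whole range above, at the price of further logarithms; (ii) we construct critics that attain (1) up to a factor of order $\log(2k)$; (iii) we deduce that, at polynomial tolerance, no scalar critic improves on the $M^{-1/2}$ worst-case error of Coache and Jaimungal's critic by more than logarithms; and (iv) we transfer both bounds to problems with several periods.

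Section 2 reviews earlier work, and Sections 3 and 4 define the risk measures and the critics. Section 5 proves the lower bound, and Section 6 gives the matching critics. Section 7 treats several periods, and Section 8 discusses limitations.

## 2 Related Work

One line of research studies inner samples with a scalar output. Gordy and Juneja (2010) expand the bias of nested simulation under smoothness assumptions. Dentcheva and Ruszczyński (2023) and Ruszczyński and Zhang (2026) treat the expected empirical risk of a mini-batch as a risk measure in its own right. For binomial samples, polynomial approximation reduces the bias for a Lipschitz functional from $M^{-1/2}$ to $M^{-1}$ (see Jiao and Han, 2020). Vinayak et al. (2019) find the intermediate rate $(M\log N)^{-1/2}$ for learning a population of $N$ binomial parameters. The case $k=1$ of (1) is the analogue of these rates for risk measures.

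Another line studies many outputs with one observation. Fissler and Ziegel (2016) elicit spectral risk measures jointly with quantiles, and Frongillo and Kash (2021) prove lower bounds on the number of outputs needed for exact elicitation. For approximation, $k$ quantiles give Wasserstein error $O(1/k)$, as in the distributional critics of Dabney et al. (2018). The results of Gopalan et al. (2024) on convex functions give $\tilde O(k^{-3/2})$ from $k$ expectations. The rate $k^{-2}$ for interpolating a convex function with free knots is classical (see DeVore, 1998).

The closest work is that of Casalaina-Martin et al. (2017), who introduce the frontier between the number of reports and the number of observations. Their lower bounds concern exact elicitation with one report or with one observation. We know of no earlier quantitative lower bound for risk measures in which both resources grow.

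Our proofs borrow several ideas. The waist inequality is due to Gromov (2003). We adapt his bisection argument, as presented by Klartag (2017), to fixed-point equations that may have several solutions, and we finish with an entropy estimate in the manner of Milman and Pajor (2000). Proving approximation lower bounds by counting sign patterns goes back to Vitushkin and to Warren (1968), and discriminants describe the boundary of cones of positive polynomials (Nie, 2012). Our critics use control variates (see Lam and Wang, 2025, for nonlinear quantities) and an operator form of the Poisson estimator (Beskos et al., 2006).

## 3 Risk Measures

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 3.1 Static Setting

**Definition 1.** For $0<\alpha\le1/2$, let $\mathcal G_\alpha$ be the set of concave, nondecreasing, $1/\alpha$-Lipschitz functions $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. For a bounded cost $Z\ge0$, put $\rho_g(Z)=\int_0^\infty g(\mathbb P(Z>s))\,ds$. The class $\mathcal R_\alpha$ consists of the maps

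$$
\rho(Z)=\sup_{g\in\mathcal G_\alpha}\{\rho_g(Z)-\beta(g)\},\qquad \beta:\mathcal G_\alpha\to[0,\infty],\quad \inf\beta=0 .
$$

On an atomless space, these are the law-invariant convex risk measures with $\rho(0)=0$ whose risk envelope lies in $\{\xi:0\le\xi\le1/\alpha,\ \mathbb E\xi=1\}$ (Föllmer and Schied, 2016, Chapter 4). Examples are the expectation, the CVaR and the entropy-penalized CVaR. Any supremum of maps $\rho_g$ is coherent, and $\mathcal R_{1/2}\subseteq\mathcal R_\alpha$. We write $\rho(P)$ when $Z$ has law $P$.

For $z,s\in[0,1]$, let $L_z(s)=(z-s)_+$. The *stop-loss function* of a law $P$ on $[0,1]$ is $L_P=\mathbb E_P L_Z$.

**Lemma 2.** *For each $\rho\in\mathcal R_\alpha$, there is a map $\bar\rho:C[0,1]\to[0,1]$, $1/\alpha$-Lipschitz in the supremum norm, with $\bar\rho(L_P)=\rho(P)$ for all laws $P$ on $[0,1]$.*

*Proof.* Each $g\in\mathcal G_\alpha$ has the form $g(u)=\int\min(u,v)\,\mu_g(dv)$, where $\mu_g$ is a measure on $(0,1]$ of mass $g'(0+)\le1/\alpha$. The survival function is nonincreasing, so

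$$
\int_0^1\min\{\mathbb P(Z>s),v\}\,ds=\min_{s\in[0,1]}\{vs+L_P(s)\}.
$$

Define $\bar\rho(\phi)$ by clipping $\sup_g\{\int\min_s(vs+\phi(s))\,\mu_g(dv)-\beta(g)\}$ to $[0,1]$. ∎

### 3.2 Dynamic Setting

Consider a Markov decision process with $T$ periods, costs $c_t\in[0,1]$ and a fixed policy. The value function of the time-consistent risk measure generated by $\rho$ satisfies (Ruszczyński, 2010; Coache and Jaimungal, 2021)

$$
V_T=0,\qquad V_t(s)=\rho\big(c_t+V_{t+1}(s_{t+1})\,\big|\,s_t=s\big). \tag{2}
$$

Given an estimate $\hat V_{t+1}$, nested simulation supplies $M$ independent copies of $c_t+\hat V_{t+1}(s_{t+1})$ at the state $s$. An unrestricted network can fit its outputs at different states separately. We therefore study a single state, with samples rescaled to $[0,1]$, and return to (2) in Section 7.

## 4 Problem Setup

Let $\mathcal P$ be the set of laws on $[0,1]$ that have a density.

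**Definition 3.** A *$(k,M)$-critic* consists of a nonempty compact convex set $\mathcal Y\subset\mathbb R^k$, a Borel update rule $h:\mathcal Y\times[0,1]^M\to[-1,1]^k$, and a read-out $\psi:\mathcal Y\to\mathbb R$. We require that the *drift*

$$
H(y,P)=\mathbb E\,h(y,Z_1,\dots,Z_M),\qquad Z_1,\dots,Z_M\ \text{i.i.d. with law }P,
$$

is continuous in $y$ for every $P\in\mathcal P$.

Training takes small steps along $h$ and projects onto $\mathcal Y$. Its equilibria are the points where the drift lies in the outward normal cone $N_{\mathcal Y}(y)$, which is $\{0\}$ in the interior. Equilibria exist by Brouwer's theorem.

**Definition 4.** Let $b\in\{1,2,\dots,\infty\}$. A point $y$ is *$b$-stationary* for $P$ if $H(y,P)$ is within $2^{-b}$ of $N_{\mathcal Y}(y)$ in the maximum norm. The *error* of the critic for $\rho$ is

$$
\sup\{|\psi(y)-\rho(P)| : P\in\mathcal P,\ y\text{ is }b\text{-stationary for }P\}.
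$$

The critic may be tailored to $\rho$. The update need not be a gradient, and the read-out need not be continuous. If $-H$ is the gradient of a convex expected loss, the $\infty$-stationary points are its minimizers. Some restriction on the training problem is necessary, since otherwise essentially every property is elicitable with one output (Frongillo and Kash, 2021).

The tolerance models finite training. An average over $N$ outer samples typically resolves the drift to order $N^{-1/2}$, so a polynomial budget corresponds to a logarithmic $b$.

Working with densities loses nothing. To handle an arbitrary law, replace each sample $Z$ by $(1-\eta)Z+\eta U$, with $U$ independent and uniform on $[0,1]$, and average $h$ over this noise. The risk changes by at most $\eta$.

The critic of Coache and Jaimungal (2021) has $k=1$, $\psi(y)=y$ and $h=\rho(\hat P)-y$, where $\hat P$ is the empirical law. Since $\|L_{\hat P}-L_P\|_\infty\le\int_0^1|\hat P(s,1]-P(s,1]|\,ds$, Lemma 2 bounds its error by

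$$
\frac1{2\alpha\sqrt M}+2^{-b}. \tag{3}
$$

## 5 Lower Bound

**Theorem 5 (Lower bound).** *Let $k,M\ge1$ and $b\in\{1,2,\dots,\infty\}$, with $m$ and $\varepsilon$ as in (1). There is a coherent $\rho\in\mathcal R_{1/2}$ with the following property. Every $(k,M)$-critic has a point that is $b$-stationary for two laws $P,P'\in\mathcal P$ satisfying*

$$
\rho(P)-\rho(P')\ge\frac{c\,\varepsilon}{\log(2+m/k)} .
$$

*In particular, its error is at least half this amount.*

For $k=1$ and finite $b$, the error is thus at least $c/(\sqrt{Mb}\,\log(2+b))$. So (3) is optimal up to logarithms when $2^{-b}$ is a fixed power of $1/M$ not exceeding $M^{-1/2}$.

*Proof of Theorem 5.* We build a cube of laws on which the risk can be prescribed almost freely. On that cube, every critic has a point that is stationary along a large algebraic set. A randomly chosen risk then turns out to vary on all such sets.

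Put

$$
d=\lceil2k\log_2(2+m/k)\rceil,\quad n=d+1,\quad \theta=\sqrt{m/M},\quad \nu=1+\frac md,\quad R=\frac{10^{-8}}{\nu},\quad \kappa=\frac{\theta d}{16n^3}.
$$

From $(2+m/k)^k\le2^{d/2}$, Bernoulli's inequality and $\log_2(2+x)\le1+x$, we get

$$
\max(4,2k)\le d\le3(k+m),\qquad \nu^k\le2^{d/2},\qquad k+m\le2^{d/2}. \tag{4}
$$

Distances and Lipschitz constants on $\mathbb R^d$ refer to the norm $\|x\|=d^{-1}\sum_i|x_i|$. We write $Q_\delta=[-\delta/2,\delta/2]^d$.

For $x\in[0,1]^d$, let $u_i(x)=(i+\theta x_i/4)/n$ for $1\le i\le d$, with $u_0=0$ and $u_n=1$. Let $W_x$ equal $1-i/n$ with probability $u_i-u_{i-1}$, for $1\le i\le n$. Then

$$
\rho_g(W_x)=\frac1n\sum_{i=1}^d g(u_i(x)). \tag{5}
$$

It follows that $x\mapsto\rho(W_x)/\kappa$ is $8n$-Lipschitz for every $\rho\in\mathcal R_{1/2}$.

**Lemma 6 (Realization).** *There is an $8n$-Lipschitz function $\ell_0$ such that, for every $1$-Lipschitz $f:[0,1]^d\to[0,1]$, some coherent $\rho^f\in\mathcal R_{1/2}$ satisfies $\rho^f(W_x)=\kappa(\ell_0(x)+f(x))$ for all $x$.*

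*Proof of Lemma 6.* The coordinate $u_i$ ranges over $J_i=[i/n,(i+\theta/4)/n]$. For $w\in[0,1]^d$, define $\gamma_w$ on $J_i$ by

$$
\gamma_w(u_i(x))=f(w)-|x_i-w_i|.
$$

Set $\gamma_w(0)=\gamma_w(1)=0$ and interpolate linearly across the gaps. Each gap has length at least $3/(4n)$, and $\gamma_w$ changes by at most one across it. Thus $\gamma_w$ is $4n/\theta$-Lipschitz. Its slope can increase only at the $2d$ endpoints of the intervals $J_i$, and by at most $8n/\theta$ at each.

Let $\Gamma(u)=\sum_a(\min(u,a)-ua)$, the sum being over these endpoints. Its slope drops by one at each of them, $|\Gamma'|\le2d$, and $\Gamma(0)=\Gamma(1)=0$. Define

$$
g_*(u)=u+\frac{\Gamma(u)}{2n},\qquad g_w=g_*+\frac{\theta}{16n^2}\,\gamma_w .
$$

These functions are concave and fix $0$ and $1$. Their slopes differ from one by at most $d/n+1/(4n)\le1$, so they belong to $\mathcal G_{1/2}$. With $\ell_0(x)=\rho_{g_*}(W_x)/\kappa$, equation (5) gives

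$$
\rho_{g_w}(W_x)=\kappa\big(\ell_0(x)+f(w)-\|x-w\|\big).
$$

Take $\rho^f=\sup_w\rho_{g_w}$. Since $f$ is $1$-Lipschitz, the supremum at $W_x$ is attained at $w=x$. ∎

**Lemma 7 (Waist).** *Let $G:\mathbb R^k\times[0,1]^d\to\mathbb R^k$ be bounded and continuous, and let $0<\delta\le1$. For some $y$, the set $A_y=\{x:G(y,x)=y\}$ satisfies $\operatorname{vol}(A_y+Q_\delta)\ge2^{-d}\delta^k$.*

*Proof of Lemma 7.* Take a finite sequence $I_1,\dots,I_J$ of $(k+1)$-element subsets of $\{1,\dots,d\}$, in which every such subset occurs sufficiently often. Consider the complete binary tree of depth $J$. To each internal node $v$ of depth $j-1$, assign a unit vector $u_v\in S^k\subset\mathbb R^{I_j}$.

Place $[0,1]^d$ at the root. Recursively, cut the body $K_v$ into halves of equal volume by the unique such hyperplane orthogonal to $u_v$. Call the halves $K_{v+}$ and $K_{v-}$, with $u_v$ pointing towards the former. The centroid $x_w$ of each leaf body $K_w$ depends continuously on $u=(u_v)$.

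*Step 1: placing all centroids in one set $A_y$.* For a node $v$, let $S_v(y,u)$ be the sum of $G(y,x_w)-y$ over the leaves $w$ of its subtree. Let $\Phi(y,u)$ have first component $S_{\rm root}$ and a further component $S_{v+}-S_{v-}$ for each internal node $v$. If $\Phi=0$, then every $S_v$ vanishes, by descending the tree, and all centroids lie in $A_y$.

The map $\Phi$ is defined on $Y=B\times(S^k)^{2^J-1}$, where $B$ is a closed Euclidean ball about the origin of radius larger than $\sup|G|$. Its target has the same dimension as $Y$.

The automorphism group $\mathfrak G$ of the rooted tree has order $2^{2^J-1}$. An element $\sigma$ acts on $Y$ by fixing $y$ and setting $(\sigma u)_{\sigma v}=\pm u_v$, where $\sigma(v+)=(\sigma v)\pm$. This only relabels the bodies. Hence $\Phi$ is equivariant when $\sigma$ fixes the first component and acts on the others by the same signed permutation. The action on $Y$ is free: if $\sigma\ne1$, a node of least depth carrying a minus sign is fixed by $\sigma$, and its vector is negated.

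Let $\Psi$ have first component $-y$ and, as its component at $v$, the first $k$ coordinates of $u_v\in\mathbb R^{I_j}$. This map is also equivariant. It has exactly $2^{2^J-1}$ zeros, all nondegenerate, which form one orbit. On $\partial Y$, the first components of both $\Phi$ and $\Psi$ have negative inner product with $y$, so the linear homotopy between them has no zero there.

Both maps define sections of one vector bundle over the compact manifold $Y/\mathfrak G$, and the section given by $\Psi$ has one transversal zero. By homotopy invariance of the mod 2 intersection number, $\Phi$ has a zero. We fix such a zero.

*Step 2: the leaf bodies are thin.* Write $K^I$ for the projection of $K$ onto $\mathbb R^I$. Consider a cut of $K$ with normal $u\in\mathbb R^I$, and rescale the height $\langle u,\cdot\rangle$ to range over $[0,1]$ on $K$. Let $\lambda=2^{-1/d}$.

Shrinking $K$ by the factor $\lambda$ towards a lowest point gives a subset of half the volume below height $\lambda$. So the cut is at height at most $\lambda$, and $K_+$ contains the copy of $K$ shrunk by the factor $1-\lambda$ towards a highest point. The projections $K_\pm^I$ have disjoint interiors, so

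$$
\operatorname{vol}(K_-^I)\le\big(1-(1-\lambda)^{k+1}\big)\operatorname{vol}(K^I).
$$

The same holds for $K_+$ by symmetry. With enough repetitions, a number independent of $u$, every leaf body $K$ therefore has $\operatorname{vol}(K^I)\le\delta^d$ for $|I|=k+1$. As $K$ lies in the unit cube, this holds for all $|I|>k$. Adding the edges of $Q_\delta$ one at a time gives

$$
\operatorname{vol}(K+Q_\delta)=\sum_{I}\delta^{d-|I|}\operatorname{vol}_{|I|}(K^I)\le2^d\delta^{d-k}.
$$

*Step 3: volume near a centroid.* The function $\phi(z)=\operatorname{vol}(K_w\cap(z+Q_\delta))$ is log-concave. It has integral $\delta^d\operatorname{vol}(K_w)$, support $K_w+Q_\delta$ and barycenter $x_w$. If $X$ has density proportional to $\phi$, two applications of Jensen's inequality give

$$
\log\phi(x_w)\ge\mathbb E\log\phi(X)\ge-\log\mathbb E\frac1{\phi(X)}=\log\frac{\delta^d\operatorname{vol}(K_w)}{\operatorname{vol}(K_w+Q_\delta)} .
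$$

Thus $\phi(x_w)\ge2^{-d}\delta^k\operatorname{vol}(K_w)$. Summing over the leaves proves the lemma. ∎

Let $\mathcal A$ be the family of zero sets in $[0,1]^d$ of nonnegative polynomials of degree at most $2m$. Divide the cube into $N^d$ closed cells of side $1/N$. The *trace* of $A\in\mathcal A$ is the set of centers of the cells that meet $A$.

**Lemma 8 (Counting).** *With $D=\binom{2m+d}{d}$, there are at most $(24Nm)^{2Dd}$ traces.*

*Proof of Lemma 8.* We use two classical facts.

- The discriminant of forms of degree $2m$ in $j+1$ variables is a nonzero real polynomial of degree $(j+1)(2m-1)^j$ in their coefficients. It vanishes on forms with a singular projective zero (Gelfand et al., 1994, Chapter 13). For $j=0$, it is the single coefficient.
- A real algebraic set in $\mathbb R^r$ defined by equations of degree at most $q$ has at most $q(2q-1)^{r-1}$ connected components (Milnor, 1964).

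Let $p\in\mathbb R^D$ be any polynomial of degree at most $2m$. For each face of each cell, of any dimension from $0$ to $d$, restrict $p$ to its affine hull, homogenize to degree $2m$, and take the discriminant. Let $\mathcal D(p)$ be the product of these numbers. Restriction is a surjective linear map, so $\mathcal D$ is a nonzero polynomial. Its degree is at most $(3N)^d(d+1)(2m-1)^d<(12Nm)^d$.

If the minimum of $p$ over a cell is zero, it is attained in the relative interior of some face. The restriction of $p$ to that face then has a singular zero, so $\mathcal D(p)=0$. Hence the signs of all the cell minima are constant on each component of $\{\mathcal D\ne0\}$.

Now let $p\ge0$ have zero set $A$. For small $\eta>0$, the minimum of $p-\eta$ is negative on the cells that meet $A$ and positive on the others. This persists under a small perturbation into $\{\mathcal D\ne0\}$. So there are no more traces than components of that set. It is homeomorphic to $\{(p,z):z\mathcal D(p)=1\}\subset\mathbb R^{D+1}$, and Milnor's bound gives the claim. ∎

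Call $A\in\mathcal A$ *large* if $\operatorname{vol}(A+Q_R)\ge2^{-d}R^k$.

**Lemma 9 (A random function).** *There is a random $1$-Lipschitz function $f:[0,1]^d\to[0,1]$ with the following property. For any fixed $2^{5d}$-Lipschitz $\ell$, with probability at least $1-\exp(-2^d)$, every large $A\in\mathcal A$ contains two points at which the values of $\ell+f$ differ by at least $R/4$.*

*Proof of Lemma 9.* Let $\Xi$ be a homogeneous Poisson process on $\mathbb R^d$ with one point on average per ball of radius $R$. Put $f(x)=\min\{R,\operatorname{dist}(x,\Xi)\}$. Then

$$
\mathbb P(f(x)=R)=e^{-1},\qquad \mathbb P(f(x)\le R/2)=1-\exp(-2^{-d})\ge2^{-d-1}.
$$

The values of $f$ at points with mutual distances above $2R$ are independent.

Take $N=\lceil2^{6d}/R\rceil$. In the trace of a large set $A$, choose a maximal subset $E$ with mutual distances above $2R$. The balls of radius $3R$ about $E$ cover $A+Q_R$, and each has volume $(6dR)^d/d!\le(6eR)^d$. By (4),

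$$
|E|\ge R^k(33R)^{-d}\ge\Big(\frac{10^4\,\nu}{33\sqrt2}\Big)^d\ge(200\nu)^d .
$$

Form at least $|E|/3$ disjoint pairs $(x,x')$ in $E$, each ordered so that $\ell(x)\ge\ell(x')$. Independently for each pair, the event $\{f(x)=R,\ f(x')\le R/2\}$ has probability at least $2^{-d-1}/e$. So the oscillation of $\ell+f$ on this trace is below $R/2$ with probability at most $\exp(-(100\nu)^d/17)$.

We have $D\le(e(2m+d)/d)^d\le(6\nu)^d$, and (4) gives $\log(24Nm)\le11d$. By Lemma 8, the logarithm of the number of traces is at most $22d^2(6\nu)^d\le22(12\nu)^d$. Since $d\ge4$, the probability of failure on any trace of a large set is at most

$$
\exp\big(22(12\nu)^d-(100\nu)^d/17\big)\le\exp(-2^d).
$$

Finally, each center in the trace of $A$ is within $1/(2N)$ of $A$. Moving two centers into $A$ changes the difference of the values by at most $(2^{5d}+1)/N\le R/4$. ∎

We now finish the proof of the theorem. Fix a successful $f$ in Lemma 9 for $\ell=\ell_0$, and take $\rho=\rho^f$. Let $P_x\in\mathcal P$ be the law of $W_x+\eta U$, with $U$ independent and uniform on $[0,1]$ and $\eta=\kappa R/8<1/n$. Then $0\le\rho(P_x)-\rho(W_x)\le\eta$.

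We have $dP_x/dP_0=1+\Delta_x$, where $\Delta_x$ is linear in $x$, has mean zero under $P_0$, and satisfies $|\Delta_x|\le\theta/4$. For any $(k,M)$-critic, expanding the product of likelihood ratios gives

$$
H(y,P_x)=\sum_{j=0}^M\mathbb E_{P_0}\big[h(y,Z_1,\dots,Z_M)\,e_j\big],\qquad e_j=\sum_{|S|=j}\ \prod_{i\in S}\Delta_x(Z_i).
$$

The $j$-th term is a homogeneous polynomial of degree $j$ in $x$. By polynomial interpolation, all the coefficients are continuous in $y$. Let $\tilde H(y,x)$ be the sum of the terms with $j\le m$. The $e_j$ are orthogonal under $P_0$, and for $j>m$,

$$
\mathbb E_{P_0}e_j^2\le\binom Mj\Big(\frac{\theta^2}{16}\Big)^j\le\Big(\frac{em}{16j}\Big)^j\le4^{-j}.
$$

By the Cauchy–Schwarz inequality, each coordinate of $H-\tilde H$ is at most $2^{-m}$ in absolute value, and it is zero if $m=M$. Since either $m=M$ or $m\ge b$, it is at most $2^{-b}$.

For $y\in\mathbb R^k$, let $\bar y$ be its Euclidean projection onto $\mathcal Y$. Apply Lemma 7 to $G(y,x)=\bar y+\tilde H(\bar y,x)$ with $\delta=R$. The resulting set $A_y$ is the zero set of $|G(y,\cdot)-y|^2$, so it is a large member of $\mathcal A$. For $x\in A_y$,

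$$
\tilde H(\bar y,x)=y-\bar y\in N_{\mathcal Y}(\bar y),
$$

and hence $\bar y$ is $b$-stationary for $P_x$. Lemmas 6 and 9 give $x,x'\in A_y$ with

$$
\rho(P_x)-\rho(P_{x'})\ge\frac{\kappa R}4-\eta=\frac{\kappa R}{8}\ge\frac{c\,\theta}{d(d+m)}\ge\frac{c\,\theta}{k(k+m)\log(2+m/k)} . \tag{6}
$$

If $m=M$, then $(k+m)/\theta=k+\sqrt{mM}$. Otherwise $k\le m$, and $(k+m)/\theta\le2\sqrt{mM}$. This proves Theorem 5. ∎

The hard risk measure need not depend on the critic's resources.

**Corollary 10.** *There is a coherent $\rho^\star\in\mathcal R_{1/2}$ such that, for all $k,M\ge1$ and $b\ge\log_2M$, every $(k,M)$-critic has error at least $c\,\varepsilon/\log^6(k+M)$ for $\rho^\star$.*

*Proof.* The derivation of (6) used only that $m\le M$ and that $m=M$ or $m\ge b$. Consider the triples $(k,m,M)=(2^i,2^l,2^j)$ with $i,l\ge0$ and $l\le j\le2^l$. For each, draw an independent $f$ as in Lemma 9, and give $\rho^f$ the weight $w=\frac14(i+1)^{-2}(j+1)^{-3}$. The weights sum to less than one, and we put the remainder on the expectation. The weighted sum $\rho^\star$ is a supremum of maps $\rho_g$ with $g\in\mathcal G_{1/2}$.

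Fix a triple and condition on all the other functions. Then $\rho^\star(W_x)=w\kappa(\ell(x)+f(x))$, where $\ell$ is $8n/w$-Lipschitz. By (4), $1/w\le4(k+m)^5\le2^{3d}$, so Lemma 9 applies. Also $2^d\ge(k+m)^2\ge2(i+j+1)$, so the failure probabilities sum to at most $\sum_{i,j}(j+1)e^{-2(i+j+1)}<1$. Fix an outcome with no failure. Taking $\eta=w\kappa R/8$, we obtain (6) for $\rho^\star$ and every triple, with an extra factor $w$.

Given general $k$, $M$ and $b\ge\log_2M$, round $k$, $m$ and $M$ up to powers of two. Since $m\ge\lceil\log_2M\rceil$, the result is one of our triples, and it still has $m=M$ or $m\ge b$. A critic can be padded with unused outputs and samples, and the rounding changes (6) by a constant factor. ∎

## 6 Matching Critics

**Theorem 11 (Upper bound).** *Let $k,M\ge1$ and $4\log_2(k+M)\le b\le\infty$. For every $\rho\in\mathcal R_\alpha$, some $(k,M)$-critic has error at most $C\alpha^{-1}\log(2k)\,\varepsilon$. Moreover, error $C\alpha^{-1}k^{-2}$ is attainable using only one of the $M$ transitions.*

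*Proof of Theorem 11.* Sections 6.1 and 6.2 construct three critics, with respective errors at most

$$
\frac{C}{\alpha k^2}\ \ (k\ge2),\qquad \frac{C\log(2k)}{\alpha k\sqrt{kM}}\ \ (M\ge k\ge2),\qquad \frac{C\log(2k)}{\alpha k\sqrt{M\min(M,b)}}\ \ (M\ge k). \tag{7}
$$

The first uses one transition, and its bound is trivial for $k=1$. It settles the case $M\le k$. If $M\ge k$, then $k\le m\le2\max\{k,\min(M,b)\}$. We use the second critic when $k>\min(M,b)$, and the third otherwise. It remains to establish (7).

Write $\tau=2^{-b}\le(k+M)^{-4}$. In each construction, $\mathcal Y$ is a box on whose faces the drift points weakly inward. At a $b$-stationary point, every coordinate of the drift is therefore at most $\tau$ in absolute value.

For an interval $J$, let $a_J(\phi)$ be the value of $\phi$ at the midpoint minus the average of its values at the endpoints. We use the following elementary fact:

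$$
\text{on }J,\ L_z\text{ differs from its chord by at most }\tfrac14|J|\,\mathbf 1\{z\in\operatorname{int}J\}. \tag{8}
$$

In particular, (8) bounds $|a_J(L_z)|$.

### 6.1 Learned Knots as Control Variates

Let $n=\lfloor k/2\rfloor$. The outputs are knots $q_1,\dots,q_{n-1}$, stop-loss values $r_0,\dots,r_{n-1}$ and the estimate $v=\psi(y)$, all in $[0,1]$. Set $q_0=0$, $q_n=1$ and $r_n=0$. The updates of $q_i$, $r_i$ and $v$ are

$$
\tfrac12\big(2i/n-q_i-\mathbf 1\{Z_1\le q_i\}\big),\qquad (Z_1-q_i)_+-r_i,\qquad \bar\rho(\hat L)-v .
$$

To define $\hat L$, let $I_q$ be linear interpolation at the set of knots, and let $\Lambda_y(s)=\min_i(r_i+|s-q_i|)$. The first and second critics use, respectively,

$$
\hat L_1=I_q\Lambda_y,\qquad \hat L_2=I_q\Lambda_y+(\mathrm{Id}-I_q)L_{\hat P}.
$$

Only $1$-Lipschitz functions are interpolated, so both depend continuously on $y$, even where knots collide. Hence the drift is continuous for $P\in\mathcal P$.

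Let $y$ be $b$-stationary for $P$. Then $|q_i+P[0,q_i]-2i/n|\le2\tau\le1/(2n)$. So the knots are increasing, and each interval between consecutive knots has length and probability at most $3/n$. Moreover, $|r_i-L_P(q_i)|\le\tau$. As $L_P$ is $1$-Lipschitz, it follows that $\|I_q(\Lambda_y-L_P)\|_\infty\le\tau$. By Lemma 2,

$$
|v-\rho(P)|\le\tau+\alpha^{-1}\,\mathbb E\|\hat L-L_P\|_\infty .
$$

For $\hat L_1$, fact (8) gives $\|(\mathrm{Id}-I_q)L_P\|_\infty\le9/(4n^2)$. This proves the first bound in (7).

For $\hat L_2$, we must bound $(\mathrm{Id}-I_q)\phi$ with $\phi=L_{\hat P}-L_P$. Let $\mathcal J_j$ consist of the $n2^j$ intervals obtained by halving each knot interval $j$ times. Telescoping the successive interpolants gives

$$
\|(\mathrm{Id}-I_q)\phi\|_\infty\le\sum_{j\ge0}\max_{J\in\mathcal J_j}|a_J(\phi)| .
$$

By (8), $a_J(L_Z)$ is bounded by $2^{-j}/n$ and has variance at most $3\cdot4^{-j}/n^3$. Bernstein's inequality and a union bound (Boucheron et al., 2013, Chapter 2) yield

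$$
\mathbb E\max_{J\in\mathcal J_j}|a_J(\phi)|\le C2^{-j}\left(\sqrt{\frac{\log(n2^{j+1})}{n^3M}}+\frac{\log(n2^{j+1})}{nM}\right).
$$

For $M\ge n$, the sum over $j$ is at most $C\log(2n)/\sqrt{n^3M}$. This proves the second bound in (7).

### 6.2 Debiased Targets

The third critic stores the coarse part of $L_P$ in its outputs. It smooths $\bar\rho$ in the remaining directions and estimates the smoothed risk with very little bias.

*Coordinates.* A function $\phi\in C[0,1]$ with $\phi(1)=0$ has the following Faber–Schauder coordinates: $\phi(0)$ at level $0$, and $a_J(\phi)$ for the dyadic intervals $J$ of length $2^{1-j}$ at level $j\ge1$. Let $j_0=\lfloor\log_2k\rfloor$ and $j_1=j_0+\lceil\log_2M\rceil$. We keep the levels up to $j_1$, and write $\phi_x$ for the piecewise linear function with coordinates $x$. The norm $\|\phi_x\|_\infty$ is at most the sum over the levels of the largest absolute coordinate.

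Let $X(z)$ be the coordinate vector of $L_z$. By (8), it has at most one nonzero entry at level $j$, of size at most $2^{-j}$. Hence $\bar x=\mathbb E_PX(Z)$ satisfies $\|\phi_{\bar x}-L_P\|_\infty\le2^{-j_1}$. Split $x=(x',x'')$, where $x'$ contains the levels below $j_0$. It has at most $k/2$ entries, and none if $k=1$.

*Smoothing.* Put

$$
\lambda=M/10,\qquad \sigma=\tfrac1{10}\sqrt{M\min(M,b)}\le\lambda,\qquad \omega_j=\tfrac14\sigma\,2^{(j+j_0)/2}.
$$

Let $U$ have independent entries, one for each entry of $x''$. At level $j$, take $U_i=2p\zeta_i/\omega_j$, where $p=j+2$ and $\zeta_i$ has density proportional to $(\sin s/s)^{2p}$. The characteristic function of $U_i$ is supported in $[-\omega_j,\omega_j]$.

Since $\sin s/s\ge5/6$ on $[-1,1]$,

$$
\mathbb E\big[|\zeta_i|;\,|\zeta_i|>2\big]\le(6/5)^{2p}\int_2^\infty s^{1-2p}\,ds\le2^{-j-1}.
$$

Level $j$ has at most $2^j$ entries, so $\mathbb E\max_i|U_i|\le5(j+2)/\omega_j$ at that level. Define $F_{x'}(x'')=\mathbb E\,\bar\rho(\phi_{(x',x''+U)})\in[0,1]$. Summing over the levels gives

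$$
|F_{x'}(x'')-\bar\rho(\phi_x)|\le\frac1\alpha\sum_{j\ge j_0}\frac{5(j+2)}{\omega_j}\le\frac{C\log(2k)}{\alpha k\sigma}. \tag{9}
$$

Let $\mathcal B$ be the space of bounded continuous functions of $x''$ whose Fourier transform is supported in the product of the intervals $[-\omega_j,\omega_j]$, with the supremum norm. Then $F_{x'}\in\mathcal B$, and it depends continuously on $x'$. Bernstein's inequality for functions of exponential type states that a partial derivative at level $j$ maps $\mathcal B$ to itself with norm at most $\omega_j$ (Nikol'skii, 1975, Chapter 3).

The derivative $\partial_z$ in the direction $X''(z)$ therefore has norm at most $\sum_{j\ge j_0}2^{-j}\omega_j\le\sigma$. By Taylor's formula, $1+\partial_z/\lambda$ differs from a translation by at most $\sigma^2/(2\lambda^2)$ in norm. Hence

$$
\|1+\partial_z/\lambda\|\le1+\frac{\sigma^2}{2\lambda^2}\le\frac32 . \tag{10}
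$$

*The target.* Define

$$
\Theta(x',Z_1,\dots,Z_M)=\sum_{r=0}^M e^{-\lambda}\frac{\lambda^r}{r!}\Big[\prod_{i=1}^r\Big(1+\frac{\partial_{Z_i}}\lambda\Big)F_{x'}\Big](0).
$$

By (10), $|\Theta|\le B:=e^{\sigma^2/(2\lambda)}=e^{\min(M,b)/20}$.

By independence, taking expectations replaces each $\partial_{Z_i}$ by the derivative $\bar\partial$ in the direction $\bar x''$. The series over all $r\ge0$ would then equal $[e^{\bar\partial}F_{x'}](0)=F_{x'}(\bar x'')$. Using (10) again,

$$
|\mathbb E\Theta-F_{x'}(\bar x'')|\le\sum_{r>M}\frac{(3\lambda/2)^r}{r!}\le\sum_{r>M}\Big(\frac{3e}{20}\Big)^r\le2^{-M}. \tag{11}
$$

*The critic.* Its outputs are $x'$, with entries in $[-1,1]$, and $v=\psi(y)\in[-B,B]$. There are at most $k$ of them. Their updates are $(X'(Z_1)-x')/2$ and $(\Theta-v)/(2B)$.

At a $b$-stationary point, each entry of $x'-\bar x'$ is at most $2\tau$ in absolute value, and $|v-\mathbb E\Theta|\le2B\tau\le2\sqrt\tau$. Combining this with (9) and (11),

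$$
|v-\rho(P)|\le2\sqrt\tau+2^{-M}+\frac1\alpha\Big(\frac{C\log(2k)}{k\sigma}+2\tau j_0+2^{-j_1}\Big).
$$

For $M\ge k$, each of $\sqrt\tau$, $2^{-M}$, $\tau j_0$ and $2^{-j_1}$ is at most $C/(kM)$. This proves the third bound in (7), and with it Theorem 11. ∎

## 7 Multi-Period Problems

A *$(k,M)$-scheme* for (2) specifies, for each period $t$, a $(k,M)$-critic whose samples and read-out lie in $[0,T-t]$. The same update rule is used at every state. A *stationary solution* is a family of measurable functions $\hat V_t(s)=\psi_t(y_t(s))$, with $\hat V_T=0$, such that $y_t(s)$ is $b$-stationary for the law of $c_t+\hat V_{t+1}(s_{t+1})$ given $s_t=s$.

**Corollary 12.** *Let costs lie in $[0,1]$.*

*(i) For the risk measure of Theorem 5 and any $(k,M)$-scheme, some environment has a stationary solution with $|\hat V_0-V_0|\ge cT\varepsilon/\log(2+m/k)$ at every state.*

*(ii) If $b\ge4\log_2(k+M)$ and $\rho\in\mathcal R_\alpha$, there is a $(k,M)$-scheme whose stationary solutions satisfy $\|\hat V_0-V_0\|_\infty\le C\alpha^{-1}T^2\log(2k)\,\varepsilon$ in every environment.*

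*Proof.* (i) Let $s_{t+1}$ have law $P_t$ regardless of the state and action, and let $c_t=s_{t+1}$. Then $V_0=\sum_t\rho(P_t)$. We construct two such environments, $(P_t)$ and $(P_t')$, backwards in time.

Suppose they share a constant estimate $\hat V_{t+1}$. The period-$t$ critic, applied to samples shifted by this constant, is a $(k,M)$-critic on $[0,1]$. Theorem 5 supplies $P_t$, $P_t'$ and a common stationary point, which we use at every state. At the end, the two environments share $\hat V_0$, while their true values differ by at least $T$ times the gap in Theorem 5. The claim holds in one of them.

(ii) The map $Z\mapsto\rho((T-t)Z)/(T-t)$ belongs to $\mathcal R_\alpha$. Apply Theorem 11 to it, add the small noise from Section 4 to cover all laws, and clip and rescale the read-out. Since $\rho$ is $1$-Lipschitz in the supremum norm,

$$
\|\hat V_t-V_t\|_\infty\le\|\hat V_{t+1}-V_{t+1}\|_\infty+C\alpha^{-1}(T-t)\log(2k)\,\varepsilon .
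$$

Summing over $t$ completes the proof. ∎

## 8 Discussion

Our bounds give the exchange rate between the two resources over the class $\mathcal R_\alpha$. Up to logarithms, at polynomial tolerance, a worst-case one-step error $\delta$ is attainable precisely when $k\gtrsim\delta^{-1/2}$ or $k^3M\gtrsim\delta^{-2}$. While $M$ remains above $k$, doubling the number of outputs is thus worth eight times as many inner transitions. Reaching the faster rate $1/(kM)$ for $M\gg k$ requires a number of bits of precision nearly linear in $M$.

The results have several limits. The upper and lower bounds differ by logarithms when $M>k$, and by a factor $T$ over several periods. We have not optimized the constants or the dependence on $\alpha$. The hard risk measures are constructed for the purpose, and particular ones can be much easier: the CVaR is learned exactly with two outputs and one transition. The critics of Section 6.1 need only interpolation and one evaluation of $\bar\rho$ per update, but we make no claim that the target of Section 6.2 can be computed efficiently. Finally, our theorems concern the stationary points of a critic. They do not bound the sample complexity of a learner that stores and pools all past transitions.

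## References

A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B*, 68, 2006.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-observation elicitation. In *Conference on Learning Theory*, 2017.

A. Coache and S. Jaimungal. Reinforcement learning with dynamic convex risk measures. arXiv:2112.13414, 2021.

A. Coache, S. Jaimungal, and Á. Cartea. Conditionally elicitable dynamic risk measures for deep reinforcement learning. *SIAM Journal on Financial Mathematics*, 14, 2023.

W. Dabney, M. Rowland, M. G. Bellemare, and R. Munos. Distributional reinforcement learning with quantile regression. In *AAAI Conference on Artificial Intelligence*, 2018.

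D. Dentcheva and A. Ruszczyński. Mini-batch risk forms. *SIAM Journal on Optimization*, 33, 2023.

R. A. DeVore. Nonlinear approximation. *Acta Numerica*, 7, 1998.

T. Fissler and J. F. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44, 2016.

H. Föllmer and A. Schied. *Stochastic Finance*, 4th edition. De Gruyter, 2016.

R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika*, 108, 2021.

I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

P. Gopalan, P. Okoroafor, P. Raghavendra, A. Shetty, and M. Singhal. Omnipredictors for regression and the approximate rank of convex functions. arXiv:2401.14645, 2024.

M. B. Gordy and S. Juneja. Nested simulation in portfolio risk measurement. *Management Science*, 56, 2010.

M. Gromov. Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis*, 13, 2003.

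J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Transactions on Information Theory*, 66, 2020.

B. Klartag. Convex geometry and waist inequalities. *Geometric and Functional Analysis*, 27, 2017.

H. Lam and Z. Wang. Control variates beyond mean: Variance reduction for nonlinear statistical quantities. In *Winter Simulation Conference*, 2025.

V. D. Milman and A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Advances in Mathematics*, 152, 2000.

J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15, 1964.

J. Nie. Discriminants and nonnegative polynomials. *Journal of Symbolic Computation*, 47, 2012.

S. M. Nikol'skii. *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer, 1975.

A. Ruszczyński. Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming*, 125, 2010.

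A. Ruszczyński and T. Zhang. Reinforcement learning with Markov risk measures and multipattern risk approximation. arXiv:2605.00654, 2026.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. In *International Conference on Machine Learning*, 2019.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.
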